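\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand\AND{\quad\text{and}\quad}
\newcommand\DD{\mathsf{D}}
\newcommand\ep{\varepsilon}
\newcommand\Ex{\mathbb{E}}
\newcommand\HH{\mathsf{H}}
\newcommand\interior{\mathsf{int}\,}
\newcommand\Prob{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\av[1]{\bigl\langle #1 \bigr\rangle}

\numberwithin{equation}{section}

\newtheoremstyle{mythm}{9pt}{9pt}{\itshape}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}\thmnote{ #3}}
\newtheoremstyle{mydef}{9pt}{9pt}{\normalfont}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}\thmnote{ #3}}

\theoremstyle{mythm}
\newtheorem{thm}[equation]{Theorem.}
\newtheorem{lem}[equation]{Lemma.}
\theoremstyle{mydef}
\newtheorem{exa}[equation]{Example.}

\begin{document}
\title[Entropy rates on rooted trees: a short proof]
{A short proof of the comparison theorem for entropy rates on rooted trees}
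\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hirschler and Woess bound the difference between the entropy rates of two leaf
distributions on a countable rooted tree without infinite geodesics. They assume that the
expected lengths, the entropies and the Kullback-Leibler divergence are finite, and that the
local entropies are uniformly summable. We give a short, self-contained proof of their theorem,
with the same hypotheses and constants. It rests on the fact that $t\ln(1/t)$ is a Lipschitz
function of $\sqrt t$ on $[0,1]$. Neither Pinsker's inequality nor a separation of small and
large deviations between transition probabilities is needed. The same argument gives a bound
without the threshold parameter of the original estimate.
\end{abstract}

\maketitle
\baselineskip 15pt

\section{Introduction}\label{sec:intro}

In \cite{HiWo}, {\sc Hirschler and Woess} estimate how far apart the entropy rates of two
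leaf distributions on a rooted tree can be. Their comparison theorem, displayed in
\eqref{eq:HW} below, extends a bound of {\sc B\"ocherer and Amjad}~\cite{BoeAm} for finite
trees and memoryless reference measures. It admits general reference measures, edge lengths
which vary from node to node, and countably infinite degrees.

The purpose of this note is to prove that theorem in full with fewer tools. The only earlier
proof of the general statement that we know is the one in \cite{HiWo}. We dispense with
three of its components: (1) the leaf-node interchange theorem for functions of varying sign,
with the verification of its integrability hypothesis, (2) the local continuity estimate for
entropy, which uses the modulus of continuity of $t\ln(1/t)$ and sorts the successors of each
node by a threshold $\delta$, and (3) Pinsker's inequality. In their place we use one
derivative and the inequality $\ln t \le t-1$.

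\smallskip

Let $T$ be a countable rooted tree without infinite geodesics, and let $\Prob$ and $\Q$ be
probability measures which charge every leaf. Suppose that their expected lengths
$\ell(\Prob)$, $\ell(\Q)$, their entropies and the divergence $\DD(\Prob\|\Q)$ are finite.
Suppose also that at each internal node, some set of at most $M_{\ep}$ successors accounts for
all but $\ep$ of both local entropies. With $\varphi(t) = t\ln(1/t)$, the theorem says that for
$0<\delta<1/2$,
\begin{equation}\label{eq:HW}
\begin{aligned}
\left| \frac{\HH(\Prob)}{\ell(\Prob)} - \frac{\HH(\Q)}{\ell(\Q)}\right| \le{}&
L \Bigl( 2\ep + M_{\ep}\,\varphi(\delta) \Bigr)
+ \frac{C\sqrt{L}}{\delta}\sqrt{\frac{\DD(\Prob\|\Q)}{\ell(\Prob)}}\\
&+ \frac{A-a}{2} \, \|\mu_{\Prob} - \mu_{\Q}\|_1\,.
\end{aligned}
\end{equation}
Here $L$ is the expected number of edges per unit length under $\Prob$, the numbers $A$ and $a$
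are the supremum and infimum of the local entropy of $\Q$ per unit length, and $\mu_{\Prob}$,
$\mu_{\Q}$ are the node average measures. The constant $C$ is $2\sqrt2/e$ for natural
logarithms, which we use throughout. In bits it becomes the constant
$2\sqrt2/(e\sqrt{\ln 2})$ of \cite{HiWo}.

The idea is to pass to the square roots of the transition probabilities $p$ and $q$. The
function $\varphi$ has infinite slope at $0$, which is why a threshold is used in
\cite{HiWo}. But $u \mapsto \varphi(u^2)$ has slope at most $2$ in absolute value, and the
squared distance between $\sqrt p$ and $\sqrt q$ is bounded by the divergence. One application
of the Cauchy-Schwarz inequality, over all edges at once, then controls the entropy difference.
The parameter $\delta$ comes in only afterwards, through the inequality between the geometric
and arithmetic means. If we stop before that step, we find that for $L<\infty$ the first two
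terms on the right of \eqref{eq:HW} can be replaced by
\begin{equation}\label{eq:free}
L\,\ep + 2\sqrt{L\,M_{\ep}\,\frac{\DD(\Prob\|\Q)}{\ell(\Prob)}}\,.
\end{equation}

We fix the notation in \S\ref{sec:setting} and prove two short lemmas in
\S\ref{sec:entropies}. The comparison theorem is stated and discussed in \S\ref{sec:compare}.
In \S\ref{sec:infinite} we recover the limit theorem of \cite{HiWo} for trees with infinite
geodesics. Both theorems are proved in the Appendix. No result of the cited papers is used in
the proofs.

Several ingredients are borrowed. The summation rule \eqref{eq:swap} is the non-negative case
of the interchange theorem of {\sc Rueppel and Massey}~\cite{RuMa}; its consequences for
entropy and divergence appear in \cite{RuMa}, \cite{BoeAm} and \cite{HiWo}. We also keep from
\cite{HiWo} the decomposition which produces the last term of \eqref{eq:HW}. The bound for the
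Hellinger distance by the divergence is classical, see {\sc Tsybakov}~\cite[\S 2.4]{Ts}.

Square roots have been used for the continuity of entropy in a different setting.
{\sc Sekatski et al.}~\cite{Se} show that in finite dimension, entropy is Lipschitz with
respect to the angular distance, and {\sc Liu, Kanitschar, Arqand and Tan}~\cite{Liu} extend
this to quantum-classical conditional entropies. Our Lemma \ref{lem:phi} is a one-variable
form of that idea. For two distributions on $M \ge 2$ points,
{\sc Reeb and Wolf}~\cite[Thm.~2]{ReWo} bound the entropy difference by
$\sqrt{3\,\DD}\,\ln M$. Thus the square root in \eqref{eq:free} is known for finite alphabets,
with a better dependence on their size.

\section{Setting, notation, and a summation rule}\label{sec:setting}

\noindent\textbf{A. Trees and lengths}

\smallskip

Let $T \ne \{o\}$ be a finite or countable tree with root $o$. Except in
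\S\ref{sec:infinite}, it has no infinite geodesic; degrees and heights may be unbounded.
We write $\pi(o,y)$ for the geodesic from $o$ to $y$, and $|y|$ for the number of its edges.
A vertex $y \ne o$ has a predecessor $y^-$, and we identify $y$ with the edge $[y^-,y]$.
The successors of $x$ form the set $N(x)$. The vertices without successors are the
\emph{leaves}; they form the set $\partial T$, and $\interior T = T \setminus \partial T$.
The set $\partial T_x = \{v \in \partial T : x \in \pi(o,v)\}$ is never empty.

A \emph{length function} is a map $\ell: \interior T \to (0,\infty)$. It gives the edge $y$ the
length $\ell(y^-)$, and $|v|_{\ell}$ denotes the total length of $\pi(o,v)$. The constant
function $1$ is denoted by $\ell_{\sharp}\,$.

\medskip

\noindent\textbf{B. Leaf distributions}

\smallskip

Let $\Prob$ be a probability measure on $\partial T$ which is positive on every leaf. Its
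\emph{transition probabilities} are
$$
p(y) = \Prob(\partial T_y)/\Prob(\partial T_{y^-})\,, \qquad y \in T \setminus\{o\}\,.
$$
They sum to $1$ over each set $N(x)$, $x \in \interior T$, and their product along
$\pi(o,v)$ is $\Prob(v)$. The \emph{expected length}, the \emph{node average measure} and the
number $L$ are
$$
\ell(\Prob) = \sum_{v \in \partial T} \Prob(v)\,|v|_{\ell}\,,\qquad
\mu_{\Prob}(x) = \frac{\ell(x)\,\Prob(\partial T_x)}{\ell(\Prob)}\quad (x \in \interior T)\,,
\qquad L = \frac{\ell_{\sharp}(\Prob)}{\ell(\Prob)}\,.
$$
For a second such measure $\Q$ we define $q$, $\ell(\Q)$ and $\mu_{\Q}$ in the same way. As in
\cite{HiWo}, \emph{the expected lengths $\ell(\Prob)$ and $\ell(\Q)$ are assumed finite.}

\medskip

\noindent\textbf{C. Summing over edges}

\smallskip

Give the edge $y$ the weight $\Prob(\partial T_{y^-})/\ell(\Prob)$. The integral of a
non-negative or integrable function $g$ with respect to these weights is
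$$
\av{g} = \sum_{x \in \interior T} \frac{\Prob(\partial T_x)}{\ell(\Prob)}
\sum_{y \in N(x)} g(y)\,.
$$
For $g \ge 0$ we may exchange the order of summation to get
\begin{equation}\label{eq:swap}
\sum_{v \in \partial T} \Prob(v) \sum_{y \in \pi(o,v) \setminus \{o\}} g(y)
= \sum_{y \ne o} \Prob(\partial T_y)\,g(y) = \ell(\Prob)\,\av{p\,g}\,.
\end{equation}
The choice $g(y) = \ell(y^-)$ shows that $\mu_{\Prob}$ has total mass $1$. The choice
$g \equiv 1$ gives
\begin{equation}\label{eq:L}
L = \av{p} = \sum_{x \in \interior T} \frac{\Prob(\partial T_x)}{\ell(\Prob)} = \av{q}\,.
\end{equation}

\section{Entropies and square roots}\label{sec:entropies}

\noindent\textbf{A. Entropy and divergence}

\smallskip

On $[0,1]$, the function $\varphi(t) = t\ln(1/t)$, with $\varphi(0)=0$, takes its values in
$[0,1/e]$. The \emph{entropy} of $\Prob$ and its \emph{local entropy} at $x \in \interior T$ are
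$$
\HH(\Prob) = \sum_{v \in \partial T} \varphi\bigl(\Prob(v)\bigr) \AND
\HH_p(x) = \sum_{y \in N(x)} \varphi\bigl(p(y)\bigr)\,,
$$
and likewise for $\Q$. The \emph{divergence} is
$\DD(\Prob\|\Q) = \sum_{v} \Prob(v) \ln\bigl(\Prob(v)/\Q(v)\bigr)$.
We write $\Ex_{\mu}$ for expectation with respect to $\mu$.

\begin{lem}\label{lem:chain}
We have $\HH(\Prob)/\ell(\Prob) = \av{\varphi(p)} = \Ex_{\mu_{\Prob}}(\HH_p/\ell)$.
If $\HH(\Prob)$, $\DD(\Prob\|\Q)$ and $L$ are finite, then
$$
\av{(\sqrt p - \sqrt q\,)^2} \le \DD(\Prob\|\Q)/\ell(\Prob)\,.
$$
\end{lem}

\begin{proof}
The first assertion is \eqref{eq:swap} with $g = \ln(1/p)$. With $g = \ln(1/q)$ we get
$\HH(\Prob) + \DD(\Prob\|\Q) = \ell(\Prob)\,\av{p\ln(1/q)}$. Subtracting these finite
quantities gives $\DD(\Prob\|\Q)/\ell(\Prob) = \av{p \ln(p/q)}$. Now $\ln t \le t-1$ at
$t = \sqrt{q/p}$ yields
$$
p\ln(p/q) \ge 2p - 2\sqrt{pq} = (\sqrt p - \sqrt q\,)^2 + p - q\,,
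$$
and $\av{p-q} = 0$ by \eqref{eq:L}.
\end{proof}

\begin{lem}\label{lem:phi}
For $s, t \in [0,1]$,
$$
\bigl(\varphi(s) - \varphi(t)\bigr)^2 \le
\min\Bigl\{ 4\bigl(\sqrt s - \sqrt t\,\bigr)^2,\; \frac{4}{e^2}\,(s+t) \Bigr\}.
$$
\end{lem}

\begin{proof}
On $(0,1)$, the derivative of $\varphi(u^2)$ is $4\varphi(u) - 2u \in [-2,2]$. This gives the
first bound. The second follows from $0 \le \varphi(u^2) = 2u\,\varphi(u) \le 2u/e$.
\end{proof}

\medskip

\noindent\textbf{B. Uniform summability}

\smallskip

The local entropies of $\Prob$ and $\Q$ are called \emph{uniformly summable} if for each
$\ep>0$ one can choose an integer $M_{\ep} \ge 1$ and sets $N_{\ep}(x) \subset N(x)$ such that
for all $x \in \interior T$,
\begin{equation}\label{eq:tight}
|N_{\ep}(x)| \le M_{\ep}\,,\qquad
\sum_{y \in N(x) \setminus N_{\ep}(x)} \varphi\bigl(p(y)\bigr) \le \ep\,,\qquad
\sum_{y \in N(x) \setminus N_{\ep}(x)} \varphi\bigl(q(y)\bigr) \le \ep\,.
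\end{equation}
If every node has at most $M$ successors, then \eqref{eq:tight} also holds for $\ep = 0$, with
$N_0(x) = N(x)$ and $M_0 = M$.

\section{The comparison theorem -- statement and discussion}\label{sec:compare}

Part (a) of our main statement is \cite[Thm.~4.1]{HiWo}. Part (b) is a by-product of the proof.

\begin{thm}\label{thm:compare}
Let $T$ have no infinite geodesic, and let $\Prob$ and $\Q$ be probability measures on
$\partial T$ which are positive on every leaf. Assume that $\ell(\Prob)$, $\ell(\Q)$,
$\HH(\Prob)$, $\HH(\Q)$ and $\DD(\Prob\|\Q)$ are finite, and let $\ep \ge 0$ and $M_{\ep}$ be
such that \eqref{eq:tight} holds. Put
$$
C = \frac{2\sqrt2}{e}\,,\qquad
A = \sup_{x \in \interior T} \frac{\HH_q(x)}{\ell(x)}\,,\qquad
a = \inf_{x \in \interior T} \frac{\HH_q(x)}{\ell(x)}\,.
$$
\emph{(a)} Inequality \eqref{eq:HW} holds for every $\delta \in (0,1/2)$.
\\[4pt]
\emph{(b)} If $L < \infty$, then also
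$$
\left| \frac{\HH(\Prob)}{\ell(\Prob)} - \frac{\HH(\Q)}{\ell(\Q)}\right| \le
L\,\ep + 2\sqrt{L\,M_{\ep}\,\frac{\DD(\Prob\|\Q)}{\ell(\Prob)}}
+ \frac{A-a}{2} \, \|\mu_{\Prob} - \mu_{\Q}\|_1\,.
$$
In particular, if every node has at most $M$ successors, one may take $\ep=0$ and
$M_{\ep}=M$.
\end{thm}

Here $\|\mu_{\Prob} - \mu_{\Q}\|_1 = \sum_x |\mu_{\Prob}(x) - \mu_{\Q}(x)|$, and the last
term is read as $0$ if $\mu_{\Prob} = \mu_{\Q}\,$, even when $A = \infty$. The proof is in the
Appendix.

\medskip

\noindent\textbf{A. Binary logarithms}

\smallskip

Passing to bits divides each of $\HH$, $\DD$, $\varphi$, $\ep$, $A$ and $a$ by $\ln 2$, and
leaves the sets in \eqref{eq:tight} unchanged. Therefore, dividing \eqref{eq:HW} by $\ln 2$
gives the same inequality in bits, with $C/\sqrt{\ln 2} \approx 1.25$ in place of $C$. This is
exactly the form in which it is stated in \cite{HiWo}.

\medskip

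\noindent\textbf{B. The exponent of the divergence}

\smallskip

Take $\ell = \ell_{\sharp}\,$, degrees at most $M$, and $\HH_q(x)$ constant, and write
$d = \DD(\Prob\|\Q)/\ell(\Prob)$. Then (b) gives the bound $2\sqrt{Md}$. The bound in (a) is
$M\varphi(\delta) + C\sqrt d/\delta$, which is at least $2\sqrt{CM\ln 2}\;d^{1/4}$ for every
$\delta \in (0,1/2)$. Thus (b) is the stronger estimate for small $d$. Its exponent $1/2$
cannot be raised, as the following example shows.

\begin{exa}\label{ex:sharp}
Let $T$ consist of the root and two leaves, with $\ell = \ell_{\sharp}\,$. Put
$\Q = (\frac13,\frac23)$ and $\Prob = (\frac13+t,\frac23-t)$. Then $A=a$, and as $t \to 0$,
$$
\HH(\Prob) - \HH(\Q) = t\ln 2 + O(t^2) \AND \DD(\Prob\|\Q) = \tfrac94\,t^2 + O(|t|^3)\,.
$$
So the difference of the entropy rates has the exact order $\sqrt d$.\qed
\end{exa}

\section{Trees with infinite geodesics}\label{sec:infinite}

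In this section, the boundary $\partial T$ consists of the leaves together with the
\emph{ends}, that is, the infinite geodesics starting at $o$. Let $\Prob$ and $\Q$ be
probability measures on $\partial T$ which are positive on every set $\partial T_x\,$. The
transition probabilities and local entropies are defined as before. Cutting $T$ off at height
$n \ge 1$ gives a tree whose leaves $v$ carry the distributions
$\Prob_n(v) = \Prob(\partial T_v)$ and $\Q_n(v) = \Q(\partial T_v)$.

The next result is \cite[Thm.~5.4]{HiWo}. There it is derived with the help of a variant of
\eqref{eq:HW} for cross sections and a choice of $\delta$ depending on $n$. We need neither.

\begin{thm}\label{thm:asy}
Suppose that the set of ends has positive measure under both $\Prob$ and $\Q$, that the local
entropies are uniformly summable, and that
\begin{itemize}
\item[(i)] $c_1 \le \ell \le c_2$ for constants $0 < c_1 \le c_2 < \infty$,
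\item[(ii)] $\HH_q(x)/\ell(x)$ tends to a finite limit $h$ as $|x| \to \infty$,
\item[(iii)] $\DD(\Prob_n\|\Q_n)/n \to 0$.
\end{itemize}
Then both $\HH(\Prob_n)/\ell(\Prob_n)$ and $\HH(\Q_n)/\ell(\Q_n)$ converge to $h$.
\end{thm}

\section{Appendix}\label{sec:appendix}

\begin{proof}[\rm \textbf{Proof of Theorem \ref{thm:compare}}]
We may assume $L<\infty$, since otherwise the right side of \eqref{eq:HW} is infinite. Put
$$
f = \HH_q/\ell\,,\qquad d = \DD(\Prob\|\Q)/\ell(\Prob)\,,\qquad
V = \av{(\varphi(p) - \varphi(q))^2}\,.
$$
Lemmas \ref{lem:chain} and \ref{lem:phi}, together with \eqref{eq:L}, give
\begin{equation}\label{eq:V}
V \le \min\{4d,\; 8L/e^2\}\,.
\end{equation}

Let $K$ be the union of the sets $N_{\ep}(x)$. By \eqref{eq:L} and \eqref{eq:tight}, the total
weight of $K$ is at most $L M_{\ep}\,$, and the edges outside $K$ contribute a number in
$[0,L\ep]$ to each of $\av{\varphi(p)} = \HH(\Prob)/\ell(\Prob)$ and
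$\av{\varphi(q)} = \Ex_{\mu_{\Prob}}(f)$. In particular, $\Ex_{\mu_{\Prob}}(f)$ is finite. The
Cauchy-Schwarz inequality on $K$ now yields
\begin{equation}\label{eq:key}
\left| \frac{\HH(\Prob)}{\ell(\Prob)} - \Ex_{\mu_{\Prob}}(f) \right|
\le L\ep + \av{\mathbf{1}_K\,|\varphi(p) - \varphi(q)|}
\le L\ep + \sqrt{L M_{\ep} V}\,.
\end{equation}

By Lemma \ref{lem:chain} for $\Q$, we have $\HH(\Q)/\ell(\Q) = \Ex_{\mu_{\Q}}(f)$. If
$A < \infty$, then $f$ stays within $(A-a)/2$ of the constant $(A+a)/2$, which has the same
mean under both measures. Hence
\begin{equation}\label{eq:osc}
\left| \Ex_{\mu_{\Prob}}(f) - \frac{\HH(\Q)}{\ell(\Q)} \right|
\le \frac{A-a}{2}\,\|\mu_{\Prob} - \mu_{\Q}\|_1\,,
\end{equation}
and this is trivially true if $A = \infty$.

Add \eqref{eq:key} and \eqref{eq:osc}. With $V \le 4d$ we obtain (b). For (a), the geometric
mean of the two bounds in \eqref{eq:V} is $2C\sqrt{Ld}$, so that
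$$
\sqrt{L M_{\ep} V} \le \frac{\delta}{2}\,L M_{\ep} + \frac{V}{2\delta}
\le L M_{\ep}\,\varphi(\delta) + \frac{C}{\delta}\sqrt{Ld}\,.
$$
In the last step we have also used $1/2 < \ln 2 < \ln(1/\delta)$.
\end{proof}

\begin{proof}[\rm \textbf{Proof of Theorem \ref{thm:asy}}]
By \eqref{eq:tight}, all local entropies are at most $1 + M_1/e$. Thus $f = \HH_q/\ell$ is
bounded, and $\HH(\Prob_n)$, $\HH(\Q_n)$ are finite by Lemma \ref{lem:chain}. If $\gamma>0$ is
the $\Prob$-measure of the set of ends, then $c_1\gamma\, n \le \ell(\Prob_n) \le c_2\, n$.
For large $n$ we apply \eqref{eq:V} and \eqref{eq:key} to $\Prob_n$ and $\Q_n\,$. Here
$L \le 1/c_1\,$, and $d \to 0$ by (iii). Since $\ep>0$ is arbitrary,
$$
\HH(\Prob_n)/\ell(\Prob_n) - \Ex_{\mu_{\Prob_n}}(f) \to 0\,.
$$
The sets $\partial T_x$ with $x$ at a given height are disjoint. So for fixed $k$, the nodes of
height less than $k$ have $\mu_{\Prob_n}$-measure at most $c_2\,k/\ell(\Prob_n)$, which tends to
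$0$. As $f$ is bounded, (ii) gives $\Ex_{\mu_{\Prob_n}}(f) \to h$. This proves the assertion for
$\Prob$. The assertion for $\Q$ is the special case $\Prob = \Q$.
\end{proof}

\end{document}
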